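\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\Emu}{\mathbf{E}_\mu}
\newcommand{\EP}{\mathbf{E}_P}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\phia}{\phi_\alpha}
\newcommand{\phima}{\phi_{-\alpha}}

\title{A Short Construction of Manifolds of Differentiable Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of N.J.~Newton's theorem on manifolds of
probability measures with log-densities of class $C_b^k$, $0\le k\le\infty$. The sample
space is an open subset of a Banach space, and the reference probability measure has full
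support. The theorem provides global mixture and exponential charts, the Fisher-Rao
metric and, for every real $\alpha$, a smooth $\alpha$-divergence and an
$\alpha$-covariant derivative of constant curvature $(1-\alpha^2)/4$. One argument covers
all $k$ and all $\alpha$. Its analytic part is a single application of Taylor's formula,
and it uses neither an inverse mapping theorem nor the calculus of projective limits.
\end{abstract}

\section{Introduction} \label{se:intro}

A regular parametric statistical model carries a Riemannian metric, the
{\em Fisher-Rao metric}, and a family of {\em $\alpha$-covariant derivatives}, all of
which can be obtained by differentiating divergences \cite{amna}. Whether this structure
survives in infinite dimensions depends on the model space. The exponential Orlicz
manifold \cite{pise,gipi} and the balanced $L^p$ manifolds \cite{newb} retain much of it,
but their $\alpha$-derivatives do not in general act on the tangent bundle.

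In \cite{newt}, N.J.~Newton recovered the whole structure in the following setting, which
we assume throughout. Let $B$ be an open subset of a real Banach space $\bX$, and $\mu$ a
Borel probability measure on $B$ that charges every non-empty open subset. For
$k\in\N_0\cup\{\infty\}$, let $\bG:=C_b^k(B;\R)$ consist of the $C^k$ functions whose
Fr\'echet derivatives of each order $i\le k$, including $i=0$, are bounded. Put
\[
M:=\{e^a\mu: a\in\bG\}\quad\text{and}\quad N:=\{P\in M: P(B)=1\}.
\]
The main result of \cite{newt} is developed there over four sections. We collect it in
one statement; the definitions and explicit formulae accompany the proofs below.

\begin{theorem}[Newton] \label{th:main}
In this setting, the following hold for every $k\in\N_0\cup\{\infty\}$ and every
$\alpha\in\R$.
\begin{enumerate}
\item[(i)] The map $a\mapsto e^a$ is a diffeomorphism from $\bG$ onto the open set
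$\bG^+:=\{a\in\bG:\inf a>0\}$. $M$ is a smooth manifold, on which Amari's
$\alpha$-embedding $\phia$ is a global chart with convex image.
\item[(ii)] $N$ is a smoothly embedded submanifold of $M$, with global mixture and
exponential charts. The likelihood of a finite sample is smooth on both manifolds.
\item[(iii)] On both manifolds, the Fisher-Rao metric is a smooth weak Riemannian metric,
and $\nabla^\alpha$ is a torsion-free covariant derivative on the tangent bundle, dual to
$\nabla^{-\alpha}$.
\item[(iv)] The divergence $\cd_\alpha$ is smooth on $M\times M$, and is Fenchel-Legendre
dual to $\cd_{-\alpha}$. It induces the metric and $\nabla^\alpha$ on both manifolds.
\item[(v)] $M$ is $\alpha$-flat, and the curvature of $N$ is
\begin{equation}
R^\alpha(U,V)W=\tfrac{1-\alpha^2}{4}\big(\langle V,W\rangle U-\langle U,W\rangle V\big).
\label{eq:curv}
\end{equation}
The mixture and exponential charts of $N$ are affine for $\nabla^{-1}$ and $\nabla^1$,
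respectively.
\end{enumerate}
\end{theorem}

The proof in \cite{newt} differentiates the exponential map by means of a recursion with
coefficients indexed by permutations, and inverts it by the inverse mapping theorem. The
exponential series would shorten the first step, but the second is confined to Banach
spaces. The case $k=\infty$ is therefore given a separate construction, based on the
calculus of projective limits \cite{dogv}. The divergences are defined case by case, and
most of their properties, like (\ref{eq:curv}), are left to calculation.

We know of no other proof in this generality. The $\alpha$-connections are studied in
\cite{bllm,balm,aysc} for smooth densities on closed finite-dimensional manifolds. In
\cite{chpi}, the authors develop the dually flat case $\alpha=\pm1$ on Banach model spaces,
representing tangent vectors by their scores, as we shall.

The proof given here has three steps, each of which adapts a known idea. First, we show
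that {\em every} smooth function of finitely many variables acts smoothly on $\bG$. This
is easier than treating the exponential alone, because the class of such functions
contains its own Taylor remainders and derivatives, as well as the logarithm. The
recursion, the inverse mapping theorem and the projective limits then all become
unnecessary. The argument is of the kind used for the classical ``omega lemma''
\cite{abmr,irwi}. Second, we write the integrand of $\cd_\alpha$ as the mass of a
triangle, from which its properties can be read for all $\alpha$ at once. This is the area
picture behind Young's inequality, and an instance of the rho-tau divergences of
\cite{zhan,nazh}; the passage from a divergence to a geometry is Eguchi's \cite{eguc}.
Third, we obtain (\ref{eq:curv}) by applying one first-order operator twice and discarding
constants. This is the Gauss equation of affine hypersurface theory. (See \cite{kuro} for
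its link with dual connections, and \cite{gipi,bllm,balm} for the hypersurfaces relevant
here.) Written for scores, it needs no hypersurface theory and has no exceptional value of
$\alpha$. Our contribution is the resulting short proof, which assumes only the elementary
rules of differential calculus.

Sections \ref{se:super}, \ref{se:fin} and \ref{se:prob} carry out the three steps, and so
prove Theorem \ref{th:main}. Section \ref{se:smooth} checks that two supplementary
statements of \cite{newt} on the case $k=\infty$ also follow.

\section{The superposition operator} \label{se:super}

The topology of $\bG$ is defined by the norms
\[
\|a\|_j:=\max_{0\le i\le j}\,\sup_{x\in B}\|a_x^{(i)}\|,\qquad j\in\N_0,\ j\le k,
\]
where $a^{(i)}_x$ is the $i$'th derivative at $x$, measured in the operator norm. On
$\R^n$ and $\bG^n$ we take the maximum over components. Integration against $\mu$, written
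$\Emu$, and evaluation at a point are continuous linear functionals on $\bG$.
Multiplication is continuous, since Leibniz's rule gives
\begin{equation}
\|ab\|_j\le 2^j\|a\|_j\|b\|_j. \label{eq:prod}
\end{equation}

For $k<\infty$, {\em smooth} means $C^\infty$ in the sense of Fr\'echet. For $k=\infty$, it
means that the map is continuous and has iterated directional derivatives of all orders,
jointly continuous in the base point and the directions. In both cases the chain and
product rules hold, and second derivatives are symmetric \cite[Part I, section 3]{hami}.

For an open convex set $O\subset\R^n$, let $\bG(O)$ be the set of those $a\in\bG^n$ whose
values lie in a compact subset of $O$. This set is convex. For example, $\bG(\R)=\bG$ and
$\bG((0,\infty))=\bG^+$.

\begin{proposition} \label{pr:super}
$\bG(O)$ is open in $\bG^n$. For any $f\in C^\infty(O;\R)$, the superposition operator
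$f_*:a\mapsto f(a):=f\circ a$ is a smooth map from $\bG(O)$ to $\bG$, with derivative
\begin{equation}
(f_*)_a^{(1)}u=\textstyle\sum_l(\partial_lf)(a)\,u_l. \label{eq:der}
\end{equation}
If $f$ is a diffeomorphism between open intervals $I$ and $J$, then $f_*$ is a
diffeomorphism between $\bG(I)$ and $\bG(J)$.
\end{proposition}

\begin{proof}
Fix $a\in\bG(O)$ and a finite $j\le k$. Choose $\delta>0$ such that the closed
$\delta$-neighbourhood $K$ of $a(B)$ is a compact subset of $O$. Every $b\in\bG^n$ with
$\|b-a\|_j\le\delta$ takes its values in $K$, and so $\bG(O)$ is open.

For such $b$, the function $f(b)$ is of class $C^k$. By the chain and product rules, its
derivative at $x$ along $i\le j$ unit vectors is a fixed polynomial in partial derivatives
of $f$ at $b(x)$, and derivatives of the components of $b$ along some of those vectors.
The former are bounded on $K$, and the latter by $\|a\|_j+\delta$. Hence
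\begin{equation}
\sup\{\|f(b)\|_j:\|b-a\|_j\le\delta\}<\infty. \label{eq:bdd}
\end{equation}
As $j$ was arbitrary, $f(a)\in\bG$. Taylor's formula, applied at each $x\in B$, gives
\[
f(a+u)-f(a)-\textstyle\sum_l(\partial_lf)(a)u_l=\sum_{l,m}r_{lm}(a,a+u)\,u_lu_m,
\]
where the functions
$r_{lm}(\xi,\eta):=\int_0^1(1-\theta)\,\partial_l\partial_mf(\xi+\theta(\eta-\xi))\,d\theta$
are smooth on $O\times O$. We may therefore apply (\ref{eq:bdd}) to $r_{lm}$ at $(a,a)$.
With (\ref{eq:prod}), this shows that the right-hand side has $j$'th norm at most
$C\|u\|_j^2$ for $\|u\|_j\le\delta$, where $C$ does not depend on $u$.

So $f_*$ is continuous and differentiable, with derivative (\ref{eq:der}). That derivative
is formed from the superposition operators $(\partial_lf)_*$ and the continuous bilinear
product. Thus, if all superposition operators are of class $C^r$, then all are of class
$C^{r+1}$, and smoothness follows by induction. In the last statement, the inverse of $f_*$
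is $(f^{-1})_*$.
\end{proof}

The choice $f=\exp$ gives the diffeomorphism $\bG\to\bG^+$ of Theorem \ref{th:main}(i),
with derivative $u\mapsto e^au$.

\section{The manifold of finite measures} \label{se:fin}

Since $\mu$ has full support, each $P\in M$ has exactly one continuous density. So
$\ell(e^a\mu):=a$ defines a bijection $\ell:M\to\bG$, which we take as a chart. The density
$p:=e^\ell$ is a smooth map from $M$ to $\bG$, and the likelihood
$P\mapsto\prod_ip(P)(x_i)$ of a sample $x_1,\ldots,x_n\in B$ is therefore smooth.

We write $U,V,W$ for smooth vector fields, or for their values at a point, and $Uf$ for
the derivative of a map $f$ along $U$. The {\em scores} of these fields are $u:=U\ell$,
$v:=V\ell$ and $w:=W\ell$. (As a signed measure, $U\in T_PM$ is $uP$.) By the symmetry of
second derivatives, the Lie bracket satisfies $[U,V]f=UVf-VUf$ for all smooth $f$.

Fix $\alpha\in\R$, and let
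\[
s:=\tfrac{1-\alpha}{2},\qquad t:=\tfrac{1+\alpha}{2},\qquad
\psi_s(\xi):=\int_0^\xi e^{s\sigma}\,d\sigma.
\]
Then $s+t=1$, and changing the sign of $\alpha$ exchanges $s$ and $t$. The
{\em $\alpha$-embedding} is $\phia:=\psi_s(\ell)$; that is, $(p^s-1)/s$, or $\ell$ if
$s=0$. By (\ref{eq:der}), $U\phia=p^su$. The {\em Fisher-Rao metric} is
\begin{equation}
\langle U,V\rangle:=\EP uv=\Emu puv=\langle U\phia,V\phima\rangle_\mu, \label{eq:met}
\end{equation}
where $P$ is the base point and $\langle\cdot,\cdot\rangle_\mu$ is the inner product of
$L^2(\mu)$. It is smooth, and it is positive definite because $\mu$ has full support. The
{\em $\alpha$-covariant derivative} is defined by
\begin{equation}
(\nabla^\alpha_UV)\phia:=UV\phia. \label{eq:cov}
\end{equation}
Equivalently, $\nabla^\alpha_UV$ has score $A_Uv$, where, for smooth $\bG$-valued $f$,
\begin{equation}
A_Uf:=p^{-s}\,U(p^sf)=Uf+suf. \label{eq:A}
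\end{equation}
The first expression shows that $A_UA_Vf=p^{-s}\,UV(p^sf)$, and so
\begin{equation}
A_UA_V-A_VA_U=A_{[U,V]}. \label{eq:flat}
\end{equation}

\begin{proposition} \label{pr:M}
$\phia$ is a global chart of $M$ with convex image. $\nabla^\alpha$ is a flat,
torsion-free covariant derivative, $\nabla^\alpha=s\nabla^{-1}+t\nabla^1$, and
\begin{equation}
U\langle V,W\rangle=\langle\nabla^\alpha_UV,W\rangle+\langle V,\nabla^{-\alpha}_UW\rangle.
\label{eq:dual}
\end{equation}
In particular, $\nabla^0$ is the Levi-Civita derivative.
\end{proposition}

\begin{proof}
$\psi_s$ is a diffeomorphism of $\R$ onto an open interval $J$, so $\phia$ is a chart onto
$\bG(J)$ by Proposition \ref{pr:super}. In this chart $\nabla^\alpha$ is ordinary
differentiation, which is flat and torsion free. The linear relation follows from
(\ref{eq:A}), and (\ref{eq:dual}) is the product rule for
$\langle V\phia,W\phima\rangle_\mu$.
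\end{proof}

\subsection{The $\alpha$-divergences}

For $\xi,\eta\in\R$, let $T(\xi,\eta)$ be the triangle in the $(\sigma,\tau)$-plane with
vertices $(\eta,\eta)$, $(\xi,\eta)$ and $(\xi,\xi)$, and let
\begin{equation}
\Delta_\alpha(\xi,\eta):=\iint_{T(\xi,\eta)}e^{s\sigma+t\tau}\,d\sigma\,d\tau
=\int_\eta^\xi\big(\psi_t(\sigma)-\psi_t(\eta)\big)\,\psi_s'(\sigma)\,d\sigma.
\label{eq:tri}
\end{equation}
(If $\xi<\eta$, two signs cancel on the right.) The {\em $\alpha$-divergence} is
\[
\cd_\alpha(P\,|\,Q):=\Emu\Delta_\alpha(\ell(P),\ell(Q)).
\]
This is the usual divergence, used in \cite{newt}. Indeed, (\ref{eq:tri}) evaluates to
$(se^\xi+te^\eta-e^{s\xi+t\eta})/(st)$ if $\alpha\ne\pm1$, and
$\Delta_{-1}(\xi,\eta)=\Delta_1(\eta,\xi)=e^\eta-e^\xi+e^\xi(\xi-\eta)$.

\begin{proposition} \label{pr:div}
$\cd_\alpha$ is smooth on $M\times M$. For any $P,Q,S\in M$:
\begin{enumerate}
\item[(i)] $\cd_{-\alpha}(Q\,|\,P)=\cd_\alpha(P\,|\,Q)$, and this is zero if $P=Q$ and
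positive otherwise;
\item[(ii)] with $c(P,Q,S):=\langle\phia(P)-\phia(Q),\phima(S)-\phima(Q)\rangle_\mu$,
\[
\cd_\alpha(P\,|\,S)=\cd_\alpha(P\,|\,Q)+\cd_\alpha(Q\,|\,S)-c(P,Q,S);
\]
\item[(iii)] the Fenchel-Legendre relation
\[
\cd_{-\alpha}(S\,|\,Q)=\max_{P\in M}\{c(P,Q,S)-\cd_\alpha(P\,|\,Q)\}
\]
holds, and the maximum is attained only at $P=S$;
\item[(iv)] in the chart $\phia$, the function $\cd_\alpha(\,\cdot\,|\,Q)$ is strictly
convex, and its first two derivatives at $P$ are
\[
h\mapsto\langle h,\phima(P)-\phima(Q)\rangle_\mu\quad\text{and}\quad
(h_1,h_2)\mapsto\Emu p^\alpha h_1h_2;
\]
\item[(v)] if $U$ and $V$ act on the first argument, and $W'$ denotes $W$ acting on the
second, then on the diagonal of $M\times M$
\[
-VW'\cd_\alpha=\langle V,W\rangle\quad\text{and}\quad
-UVW'\cd_\alpha=\langle\nabla^\alpha_UV,W\rangle.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Smoothness follows from Proposition \ref{pr:super} with $f=\Delta_\alpha$. Reflection in
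the line $\sigma=\tau$ takes $T(\xi,\eta)$ to $T(\eta,\xi)$ and exchanges $s$ and $t$. The
triangle has positive area unless $\xi=\eta$, and $\mu$ has full support. This proves (i).
The last integral in (\ref{eq:tri}) gives
\[
\Delta_\alpha(\xi,\zeta)-\Delta_\alpha(\eta,\zeta)-\Delta_\alpha(\xi,\eta)
=\big(\psi_s(\xi)-\psi_s(\eta)\big)\big(\psi_t(\eta)-\psi_t(\zeta)\big),
\]
and hence (ii). (For $\zeta<\eta<\xi$, this cuts a triangle into two triangles and a
rectangle.) By (ii), the quantity maximised in (iii) is
$\cd_\alpha(Q\,|\,S)-\cd_\alpha(P\,|\,S)$, so (iii) follows from (i).

Differentiating (\ref{eq:tri}) in its upper limit, and using (\ref{eq:der}), we find
\[
V\cd_\alpha(P\,|\,Q)=\langle(V\phia)(P),\phima(P)-\phima(Q)\rangle_\mu.
\]
Since $U\phima=p^\alpha\,U\phia$, this gives both derivatives in (iv), the second of which
is positive definite. It also gives
$-VW'\cd_\alpha=\langle(V\phia)(P),(W\phima)(Q)\rangle_\mu$. Setting $Q=P$, before or after
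applying $U$, yields (v) by (\ref{eq:met}) and (\ref{eq:cov}).
\end{proof}

\section{The manifold of probability measures} \label{se:prob}

We identify real numbers with constant functions, so that $\bG=\bG_0\oplus\R$, where
$\bG_0$ is the kernel of $\Emu$. The chart $\phi_{-1}=p-1$ maps $N$ onto
$\phi_{-1}(M)\cap\bG_0$. Hence $N$ is a smoothly embedded submanifold, with the global
{\em mixture chart} $\phi_m:=p-1$. The {\em exponential chart} $\phi_e:=\ell-\Emu\ell$ is a
smooth bijection from $N$ to $\bG_0$. It is indeed a chart, since
$\phi_m\circ\phi_e^{-1}(b)=e^b/\Emu e^b-1$ is smooth.

As $U\phi_{-1}=pu$, a vector $U$ at $P\in N$ is tangent to $N$ exactly when $\EP u=0$; its
score is then $u=U\phi_e-\EP U\phi_e$. The orthogonal projection from $T_PM$ onto $T_PN$
therefore subtracts from a score its $P$-mean.

From now on $U,V,W$ are vector fields on $N$. Formulae (\ref{eq:A}) and (\ref{eq:flat})
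apply as they stand to maps $f:N\to\bG$. The metric on $N$ is the restriction of
(\ref{eq:met}), and the $\alpha$-covariant derivative on $N$ is the projection of
(\ref{eq:cov}). Thus $\nabla^\alpha_UV$ now denotes the smooth vector field with score
$A_Uv-\EP A_Uv$. The projection is linear, fixes vectors tangent to $N$, and preserves
inner products with them. So $\nabla^\alpha$ is a torsion-free covariant derivative on $TN$,
and the linear relation, the duality (\ref{eq:dual}) and Proposition \ref{pr:div}(v) all
hold on $N$. It remains to prove Theorem \ref{th:main}(v) for $N$.

\begin{proposition} \label{pr:N}
For any $\alpha\in\R$ and any smooth vector fields $U,V$ on $N$,
\begin{align}
(\nabla^\alpha_UV)\phi_e&=UV\phi_e+s\,(uv-\Emu uv), \label{eq:cove}\\
(\nabla^\alpha_UV)\phi_m&=UV\phi_m-t\,p\,(uv-\EP uv). \label{eq:covm}
\end{align}
In particular, $\phi_e$ is affine for $\nabla^1$, and $\phi_m$ for $\nabla^{-1}$. The
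curvature
$R^\alpha(U,V):=\nabla^\alpha_U\nabla^\alpha_V-\nabla^\alpha_V\nabla^\alpha_U
-\nabla^\alpha_{[U,V]}$ is given by (\ref{eq:curv}).
\end{proposition}

\begin{proof}
Differentiating $\Emu pv=0$ along $U$ gives $\EP Uv=-\langle U,V\rangle$. Hence
$\EP A_Uv=-t\langle U,V\rangle$, and
\begin{equation}
A_Uv=(\nabla^\alpha_UV)\ell-t\langle U,V\rangle. \label{eq:gauss}
\end{equation}
Subtracting $\mu$-means in (\ref{eq:gauss}) gives (\ref{eq:cove}). Multiplying it by $p$
gives (\ref{eq:covm}), because $UV\phi_m=p\,(Uv+uv)$.

For maps $f,g:N\to\bG$, write $f\equiv g$ if $f-g$ takes its values in the constant
functions. If $\kappa:N\to\R$ is smooth, then $A_U\kappa\equiv s\kappa u$. Two applications
of (\ref{eq:gauss}) thus give
\[
A_UA_Vw\equiv(\nabla^\alpha_U\nabla^\alpha_VW)\ell-st\langle V,W\rangle u,
\]
and one gives $A_{[U,V]}w\equiv(\nabla^\alpha_{[U,V]}W)\ell$. By (\ref{eq:flat}),
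\[
(R^\alpha(U,V)W)\ell\equiv st\big(\langle V,W\rangle u-\langle U,W\rangle v\big).
\]
At each $P\in N$ both sides have $P$-mean zero, so they are equal. Since
$st=(1-\alpha^2)/4$, this is (\ref{eq:curv}).
\end{proof}

This completes the proof of Theorem \ref{th:main}.

\begin{remark}
The following consequences also appear in \cite{newt}.
\begin{enumerate}
\item[(i)] If $\bX\ne\{0\}$, then $N$ is $\alpha$-flat only for $\alpha=\pm1$. Indeed,
$\bG$ contains $g\circ\lambda$ for all $g\in C_b^\infty(\R;\R)$ and $\lambda\in\bX^*$, and so
has infinite dimension. For orthonormal $U,V\in T_PN$ we have $R^\alpha(U,V)V=st\,U$.
\item[(ii)] By (\ref{eq:cove}), the geodesic equation in the chart $\phi_e$ is
$b''=-s(u^2-\Emu u^2)$, where $u=b'-\EP b'$ and $P=\phi_e^{-1}(b)$. For fields that are
constant in this chart, (\ref{eq:cove}) and Proposition \ref{pr:div}(v) give
$-UVW'\cd_\alpha=s\,\EP uvw$ on the diagonal. This is $s$ times the {\em Amari-Chentsov
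tensor}.
\item[(iii)] If $Q,S\in N$, the maximum in Proposition \ref{pr:div}(iii) can be taken over
$N$. When $\alpha=\pm1$, the pair $\phi_1,\phi_{-1}$ can then be replaced by
$\phi_e,\phi_m$, since the values of $\phi_m$ are orthogonal to constants in $L^2(\mu)$.
\end{enumerate}
\end{remark}

\section{The case of smooth densities} \label{se:smooth}

Let $k=\infty$. Theorem \ref{th:main} has already been proved in this case, but the
projective-limit construction of \cite{newt} yields two further statements, which we now
recover.

The first concerns the notion of derivative. Every smooth map $F$ is differentiable in the
sense of Leslie, used in \cite{newt}, because the difference quotient
\[
\lambda^{-1}\big(F(a+\lambda u)-F(a)\big)=\int_0^1F^{(1)}_{a+\theta\lambda u}u\,d\theta
\]
extends continuously in $(\lambda,u)$ to $\lambda=0$. For the transition maps of $TM$, the
derivatives are moreover smooth as maps into spaces of continuous multilinear maps, with
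the topology of uniform convergence on bounded sets. To see this, note that these
transition maps have the form $(a,h)\mapsto(g(a),g'(a)h)$, for a diffeomorphism $g$ between
open intervals. Their components are thus superposition operators. By (\ref{eq:der}), the
$i$'th derivative of any $f_*$ is a linear image of the smooth maps
$(\partial^\gamma f)_*$, $|\gamma|=i$. The linear map involved is continuous for that
topology, by (\ref{eq:prod}).

The second concerns vector fields. Let $\bG^j:=C_b^j(B;\R)$. In \cite{newt},
$\nabla^\alpha$ is defined on those fields whose scores, read in the chart $\ell$, are
restrictions of mutually compatible smooth maps $u^j:\bG^j\to\bG^{n_j}$, $j\in\N_0$, where
$(n_j)$ is non-decreasing and unbounded. Such a score is smooth as a map from $\bG$ into
every $\bG^{n_j}$, and hence into $\bG$, so our definition applies to it. The class is also
preserved by $\nabla^\alpha$. If $V$ is given by maps $v^j:\bG^j\to\bG^{m_j}$, and
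$l:=\min\{j,n_j\}$, then the maps
\[
\bG^j\ni a\mapsto(v^l)^{(1)}_au^j(a)+s\,u^j(a)v^j(a)\in\bG^{\min\{n_j,m_l\}}
\]
are smooth, and their target indices are non-decreasing and unbounded. They are compatible,
and restrict to $A_Uv$, because the inclusions between the spaces are continuous, linear
and multiplicative. This is the formula by which $\nabla^\alpha$ is defined in \cite{newt}.

\section{Concluding Remarks}

We have proved Newton's theorem under its original hypotheses, for finite and infinite $k$
together. The only estimates needed were the product inequality (\ref{eq:prod}) and the
local bound (\ref{eq:bdd}). The geometry then followed from the identities (\ref{eq:A}),
(\ref{eq:tri}) and (\ref{eq:gauss}), each valid for every real $\alpha$. When $k=\infty$,
the covariant derivatives are obtained on all smooth vector fields, and not only on those
of projective-limit type.

As in \cite{newt}, every density is bounded above and away from zero. This provides the
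compact set $K$ in Proposition \ref{pr:super}, and the proof does not extend as it stands to
densities that vanish or decay.

\end{document}
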